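# Annihilators of Vector Sequences of Truncated Polynomials in Quasi-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linearly recurrent sequence of order $\delta$ whose terms are vectors of length $n$ over $\mathbb K[x]/\langle x^d\rangle$, for a field $\mathbb K$. Hyun, Neiger and Schost gave a Monte Carlo algorithm which finds the ideal of its recurrence relations in $\tilde O(\delta^2nd+\delta^\omega d)$ operations in $\mathbb K$. We give a Las Vegas algorithm which, from $2e$ terms for a known bound $e\ge\delta$, computes the reduced lexicographic Gröbner basis of this ideal in $\tilde O(nde+\sigma)$ expected operations, where $\sigma$ is the dense size of the basis. The cost is thus quasi-linear in the size of the input and the dense output, for all $n,d,\delta$ and with no genericity assumption. The main ingredient is a structural result: with high probability, the relations of $m$ random projections of the sequence leave residuals of order at most $\delta/m$ and precision at most $2\lceil d/m\rceil$. We also speed up approximant bases of arbitrary block-Hankel matrices, and give an application to sparse matrices.

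## 1 Introduction

The recurrence relations of a sequence form a polynomial ideal, its *annihilator*. For a scalar sequence over a field $\mathbb K$, a generator is found by the Berlekamp–Massey algorithm [Mas69], or in quasi-linear time by the fast Euclidean algorithm [BGY80]. For sequences with several indices one asks for a Gröbner or border basis. Known methods use iteration [Sak88], multi-Hankel linear algebra [BBF17], orthogonalization [Mou17] or polynomial division [BF18].

This paper is about sequences with terms in $\mathbb A^n$, where $\mathbb A=\mathbb K[x]/\langle x^d\rangle$, as studied by Kurakin [Kur98] and by Hyun, Neiger and Schost [HNS21]. If such a sequence is linearly recurrent of order $\delta$, its annihilator is a zero-dimensional ideal of $\mathbb K[x,y]$. Its reduced lexicographic Gröbner basis $g_0,\dots,g_t$ has $t\le\min(d,\delta)$. Written densely in $\mathbb A[y]$, this basis has size
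$$\sigma=d\sum_{i=0}^t(1+\deg_y g_i)\le d(t+1)(\delta+1).$$
Large values of $n$ matter, since scalar sequences only yield Gorenstein ideals. For this case, [HNS21, Thm. 5.2] obtains the cost $\tilde O(\delta^2nd+\delta^\omega d)$ by compressing a block-Hankel matrix. Here $\omega$ is an exponent for matrix multiplication, and $\tilde O$ hides factors polylogarithmic in the size parameters.

Our main result (Theorem 7.1) is a Las Vegas algorithm which, given $2e$ terms with $e\ge\delta$, returns $g_0,\dots,g_t$ in an expected number of
$$\tilde O(nde+\sigma)$$
operations in $\mathbb K$. For $e\in O(\delta)$ this is within $\tilde O((n+t)d\delta)$. The field is arbitrary, and fast matrix multiplication is not used. The term $\tilde O(nde)$ alone pays for the staircase, a monic relation of least degree, and a precomputation after which a normal form in degree $O(\delta)$ costs $\tilde O(d\delta)$.

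The main difficulty is the linear dependence on $n$, since a few random projections of the sequence do not determine its annihilator. In Section 3 we bound what they miss. With high probability, applying the relations of $m$ random projections to the whole sequence leaves residuals of order at most $\delta/m$ which are canceled by $x^{2\lceil d/m\rceil}$. An $m\times m$ matrix of residuals is therefore described by $O(d\delta)$ field elements, like one scalar sequence. In Section 6 we double $m$ repeatedly, at a cost of $\tilde O(nd\delta)$ per round, using subroutines from Sections 4 and 5. Section 7 derives normal forms and the Gröbner basis.

Theorem 5.2 of [HNS21] also covers block-Hankel matrices, with $\mu$ rows and $e$ blocks of $n$ columns, which do not come from a sequence of small order. In Section 8 we lower its cost in this generality from $\tilde O(\mu end+\mu^\omega d)$ to $\tilde O((\mu+e)nd+\mu^\omega d)$, with the same success probability. Section 9 concerns sparse matrices.

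To our knowledge, the best previous bounds for the annihilator are those of [HNS21]. Besides the one above, there are three deterministic ones:

- $\tilde O(\delta^\omega nd)$, via approximant bases;
- $\tilde O(\delta d^*(n^2\delta d+n^\omega d))$, via a variant of Kurakin's algorithm, where $t\le d^*\le d$;
- $\tilde O((n^\omega k^\omega+n^3k^2)d\delta)$ with $k=\min(d,\delta)$, via bivariate Padé approximation.

Our bound is never larger than these. For $n=d=\delta$ the best of them is $\tilde O(\delta^4)$, whatever the value of $\omega$. Ours is $\tilde O(\delta^3)$, for an input of size $2\delta^3$.

Other work on bivariate lexicographic bases [Dah22, SS23, BNP26] starts from generators of the ideal. Quasi-linear normal forms were obtained under regularity assumptions in [HL18, Vil23]. The closest precedent for our scalar subroutine is the truncated resultant algorithm of Moroz and Schost [MS16]. Trading matrix dimension against the degrees in two variables also underlies Villard's division-free determinant algorithm [Vil26]. There the degree bounds come from a chosen homotopy, whereas here they must be proved for an arbitrary sequence. We have not implemented our algorithms, and we leave a deterministic version open.

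## 2 Linearly recurrent sequences

Let $R=\mathbb K[x,y]$ and $\mathbb A_d=\mathbb K[x]/\langle x^d\rangle$. Except in Section 8, *degree* and *monic* refer to $y$ by default. Dimensions are over $\mathbb K$, vectors are rows, and kernels are left kernels. We use quasi-linear polynomial multiplication, division by monic polynomials, series inversion, and extended gcd in $\mathbb K[y]$ [GG13].

*Random* elements are drawn independently and uniformly from a subset of $\mathbb K$ of cardinality $\kappa$. In Sections 4 to 7, each randomized attempt is checked deterministically, and fails with probability at most a polynomial in the size parameters divided by $\kappa$. We fix a polynomially bounded $\kappa$ making these probabilities at most $1/2$. If $\mathbb K$ is too small, we work in an extension of logarithmic degree. This changes neither reduced Gröbner bases, nor normal forms, nor our cost bounds.

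### 2.1 Sequences and boxes

The ring $R$ acts on sequences $\boldsymbol s=(S_0,S_1,\dots)$ over $\mathbb A_d^n$: $x$ multiplies each term, and $y$ removes the first term. We write $\operatorname{Ann}(\boldsymbol s)\subseteq R$ for the ideal of polynomials which *cancel* $\boldsymbol s$; it contains $x^d$. The sequence is *linearly recurrent* if this ideal contains a monic polynomial. One of least degree is a *generating polynomial*, and its degree is the *order* of $\boldsymbol s$. We also view $\boldsymbol s$ as a row $(s_1,\dots,s_n)$ of scalar sequences.

Let $G_{\boldsymbol s}=\sum_jS_jy^{-j-1}$. Then $G_{p\boldsymbol s}$ is $pG_{\boldsymbol s}$ with its polynomial part removed, so $p$ cancels $\boldsymbol s$ exactly when $pG_{\boldsymbol s}$ is a polynomial.

A *box of size $(d,e)$* is an ideal $\mathfrak b=\langle x^d,h\rangle$ with $h$ monic of degree $e\ge1$. The algebra $\mathbb B=R/\mathfrak b$ has dimension $de$, and a product in it costs $\tilde O(de)$. The next facts are standard.

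**Lemma 2.1.** *The map $s\mapsto hG_s$ is an $R$-linear bijection from the scalar sequences over $\mathbb A_d$ canceled by $h$ onto $\mathbb B$. Every ideal $J$ of $\mathbb B$ satisfies $\dim J+\dim(0:J)=de$ and $0:(0:J)=J$.*

*Proof.* The inverse map expands $q/h$, for $\deg q<e$. Linearity follows from the description of $G_{ps}$.

Let $\ell:\mathbb B\to\mathbb K$ extract the coefficient of $x^{d-1}y^{e-1}$. If $q\neq0$ has degree $j<e$ and its leading coefficient has valuation $i$, then $\ell(x^{d-1-i}y^{e-1-j}q)\ne0$. So the pairing $\ell(pq)$ is nondegenerate. The orthogonal of an ideal $J$ for this pairing is $0:J$. ∎

We use this bijection to represent sequences by elements of $\mathbb B$. If $x^{d'}$ cancels $s$, with $d'\le d$, then $s=x^{d-d'}s'$ for a unique sequence $s'$ over $\mathbb A_{d'}$. We identify $s$ and $s'$, which respects the action of $R$. A sequence canceled by boxes of sizes $(d,e)$ and $(d',e')$ is converted between the two representations in $\tilde O(d(e+e'))$ operations, by series expansion and multiplication.

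### 2.2 Staircases

We use the lexicographic order with $x\prec y$, and write $\operatorname{NF}_I$ for the normal form modulo $I$. Set $\eta(I)=\dim R/(I+\langle x\rangle)$. The following is a form of Lazard's structure theorem [Laz85].

**Lemma 2.2.** *Let $I$ contain a box of size $(d,e)$.*

1. *The least degree of a monic polynomial in $I$ is $\eta(I)$.*
2. *The standard monomials of $I$ are the $x^jy^i$ with $j<d$ and $i<\eta(I:x^j)$.*

*Proof.* The image of $I$ in $\mathbb K[y]$ has a generator of degree $\eta=\eta(I)$, so monic elements of $I$ have degree at least $\eta$. The monomials $1,\dots,y^{\eta-1}$ generate the $\mathbb A_d$-module $R/I$ modulo $x$. As $x$ is nilpotent, they generate $R/I$, and expressing $y^\eta$ in terms of them proves (1).

By (1) for $I:x^j$, the monomial $x^jy^{\eta(I:x^j)}$ is a leading monomial of $I$. Hence all standard monomials are in the list. The list has $\dim R/I$ elements, because $x^j(R/I)/x^{j+1}(R/I)\simeq R/((I:x^j)+\langle x\rangle)$. ∎

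### 2.3 Generators of kernels

We keep generating sets small by means of a classical count of Betti numbers.

**Lemma 2.3.** *Let $F\in\mathbb B^{r\times m}$, and fix a finite generating set of $\ker F\subseteq\mathbb B^r$. Then $r+m$ random $\mathbb K$-linear combinations of its elements generate $\ker F$ with probability at least $1-(r+m)e/\kappa$.*

*Proof.* There are at most $e$ maximal ideals containing $\mathfrak b$, each of the form $\mathfrak m=\langle x,\pi(y)\rangle$. Fix one and let $\mathbb L=R/\mathfrak m$. Let $M\subseteq R^r$ be the preimage of $\ker F$, so that $Q=R^r/M$ embeds in $\mathbb B^m$. Put $\beta_i=\dim_{\mathbb L}\operatorname{Tor}_i^R(Q,\mathbb L)$.

These Tor modules are the homology of the Koszul complex $0\to Q\to Q^2\to Q\to0$ on $(x,\pi)$. Hence $\beta_0-\beta_1+\beta_2=0$, and $\beta_2=\dim_{\mathbb L}(0:_Q\mathfrak m)$. By Lemma 2.1, $0:_{\mathbb B}\mathfrak m$ has dimension one over $\mathbb L$, so $\beta_2\le m$. The exact sequence
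$$0\to\operatorname{Tor}_1^R(Q,\mathbb L)\to M/\mathfrak mM\to\mathbb L^r\to Q/\mathfrak mQ\to0$$
gives $\dim_{\mathbb L}M/\mathfrak mM=r+\beta_2\le r+m$.

Thus $\ker F/\mathfrak m\ker F$ has dimension at most $r+m$ over $\mathbb L$. The random combinations span it unless a nonzero polynomial of degree at most $r+m$ vanishes at their coefficients. We conclude by the Schwartz–Zippel lemma, a union bound over $\mathfrak m$, and Nakayama's lemma. ∎

## 3 Residuals of random projections

For $C\in\mathbb K^{n\times m}$, the annihilator of $\boldsymbol sC$ contains that of $\boldsymbol s$. The next theorem bounds the gap between them.

**Theorem 3.1.** *Let $\boldsymbol s\ne0$ be a linearly recurrent sequence of order $\delta$ over $\mathbb A_d^n$, and let $C\in\mathbb K^{n\times m}$ be random, with $m\ge1$. With probability at least $1-d\delta/\kappa$, there is an ideal $\mathfrak a$ of $R$ such that*
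$$\mathfrak a\cdot\operatorname{Ann}(\boldsymbol sC)\subseteq\operatorname{Ann}(\boldsymbol s)$$
*and the following hold:*

1. *$\mathfrak a$ contains $\operatorname{Ann}(\boldsymbol sC)$;*
2. *$\mathfrak a$ contains $x^{2\lceil d/m\rceil}$ and a monic polynomial of degree at most $\delta/m$;*
3. *$\mathfrak a=R$ if $m\ge n$ or $m>d$.*

We use two published results about a regular local ring of dimension two.

- **Hilbert–Burch** [Eis95, Thm. 20.15]. If $f_1,\dots,f_r$ generate a nonzero proper ideal, their syzygies form a free module of rank $r-1$. If the rows of $\Phi$ are a basis of this module, then $f_i$ is a multiple of the maximal minor of $\Phi$ which omits column $i$.
- **Briançon–Skoda**, as proved by Lipman and Sathaye [LS81]; see also [HS06, Ch. 13]. For any ideal $\mathfrak a$, every element integral over $\mathfrak a^2$ lies in $\mathfrak a$. In particular, $f^m\in\mathfrak a^{2m}$ implies $f\in\mathfrak a$.

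Let $h$ be a generating polynomial of $\boldsymbol s$, and view $\boldsymbol s$ in $\mathbb B^n$ with $\mathbb B=R/\langle x^d,h\rangle$. Write $\boldsymbol sC=(u_1,\dots,u_m)$ and define
$$\phi_C:\mathbb B^m\to\mathbb B,\quad a\mapsto\sum_ia_iu_i,\qquad\qquad\mathfrak a=\{p\in R\mid ps_j\in\operatorname{im}\phi_C\text{ for all }j\}.$$
The matrix of $\phi_C$ over $\mathbb K$ depends linearly on $C$. Let $\rho\le d\delta$ be its rank when the entries of $C$ are indeterminates. We call $C$ *good* if $\phi_C$ has rank $\rho$. The first lemma is the maximal rank argument of Flanders [Fla62].

**Lemma 3.2.** *If $C$ is good and $a\in R^m$ satisfies $\sum_i a_iu_i=0$ in $\mathbb B$, then every $a_i$ is in $\mathfrak a$.*

*Proof.* Suppose $a_is_j\notin\operatorname{im}\phi_C$. Let $C'$ have entry $1$ in position $(j,i)$ and zeros elsewhere, so that $\phi_{C'}(a)=a_is_j$. Choose $b_1,\dots,b_\rho$ whose images by $\phi_C$ are linearly independent.

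For an indeterminate $\lambda$, the image of $\phi_{C+\lambda C'}$ over $\mathbb K(\lambda)$ contains the vectors $\phi_C(b_k)+\lambda\phi_{C'}(b_k)$. It also contains $\phi_{C'}(a)$, the image of $a/\lambda$. These $\rho+1$ vectors are independent at $\lambda=0$, hence over $\mathbb K(\lambda)$. This contradicts the definition of $\rho$. ∎

**Lemma 3.3.** *If $C$ is good, then $x^d$ and $h$ belong to the $m$-th power $\mathfrak a^m$.*

*Proof.* It suffices to check this in $R_{\mathfrak m}$ for each maximal ideal $\mathfrak m\supseteq\mathfrak a$. Lift the $u_i$ to $R$. The $m+2$ elements $x^d,h,u_1,\dots,u_m$ lie in $\mathfrak a$, so they generate a nonzero proper ideal of $R_{\mathfrak m}$. Let $\Phi$ be an $(m+1)\times(m+2)$ basis of their syzygies.

By Lemma 3.2 and localization, the last $m$ columns of $\Phi$ have entries in $\mathfrak aR_{\mathfrak m}$. The minors omitting the first or the second column involve all these $m$ columns, so they lie in $\mathfrak a^mR_{\mathfrak m}$. By Hilbert–Burch, so do $x^d$ and $h$. ∎

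*Proof of Theorem 3.1.* By the Schwartz–Zippel lemma for a nonzero minor of size $\rho$, the matrix $C$ is good with probability at least $1-d\delta/\kappa$. Assume it is.

A polynomial $p\in\operatorname{Ann}(\boldsymbol sC)$ cancels $\operatorname{im}\phi_C$, which contains $\mathfrak as_j$ for all $j$. This is the displayed inclusion. Lemma 3.2 for $(p,0,\dots,0)$ gives (1).

Let $k=\lceil d/m\rceil$. Lemma 3.3 gives $(x^{2k})^m\in\mathfrak a^{2m}$. By Briançon–Skoda at every maximal ideal, $x^{2k}\in\mathfrak a$. Next, let $b$ generate the image of $\mathfrak a$ in $\mathbb K[y]$. Since $h\in\mathfrak a^m$, the polynomial $b^m$ divides $h(0,y)$. Thus $\eta(\mathfrak a)\le\delta/m$, and Lemma 2.2 completes (2).

If $m\ge n$, some choice of $C$ has $\operatorname{im}\phi_C=\langle s_1,\dots,s_n\rangle$. Then every good choice does, and $\mathfrak a=R$. Finally, suppose $\mathfrak a$ lies in a maximal ideal, necessarily of the form $\langle x,\pi(y)\rangle$. Then $x^d\in\langle x,\pi\rangle^m$, and reducing modulo $\pi$ shows $m\le d$. This proves (3). ∎

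**Example 3.4.** Both bounds in (2) have the right order of magnitude. Let $\mathfrak m=\langle x,y\rangle$, and let $\boldsymbol s$ list the monomials of total degree $d-1$ in $R/\langle x^d,y^d\rangle$. Then $\operatorname{Ann}(\boldsymbol s)=\mathfrak m^d$ and $n=\delta=d$. Put $k=\lfloor d/(m+1)\rfloor$. For any $C$, canceling $\boldsymbol sC$ imposes $mk$ linear conditions on the $d-k+1>mk$ coefficients of a form of total degree $d-k$. So some nonzero such form cancels $\boldsymbol sC$, which forces $\mathfrak a\subseteq\mathfrak m^k$.

## 4 Finding a box via continued fractions

### 4.1 Scalar sequences

**Proposition 4.1.** *Given $2e$ terms of a scalar sequence over $\mathbb A_d$ of order at most $e$, with $e\ge1$, one can compute a generating polynomial deterministically in $\tilde O(de)$ operations.*

We adapt the half-gcd approach [BGY80], separating the computation of the degrees in a continued fraction from that of its convergents. Put $z=1/y$. The order of a series $G=\sum_jS_jz^{j+1}$ is that of its sequence of coefficients. We let $\mathbb A_0=0$, and view multiplication by $x^\ell$ as an injection $\mathbb A_{k-\ell}\to\mathbb A_k$.

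**Lemma 4.2.** *Let $G\in z\mathbb A_k[[z]]$ have order $\delta$, and let $\varepsilon$ be the order of $G\bmod x$. There are unique $P,Q,U,V\in\mathbb A_k[y]$ with $P$ monic of degree $\varepsilon$, $\deg U<\varepsilon$, and*
$$PG-Q=O(z^{\varepsilon+1}),\qquad UG-V=z^\varepsilon+O(z^{\varepsilon+1}).$$
*They have degree at most $\varepsilon$, and are computed from $\varepsilon$ and $2\varepsilon$ terms of $G$ in $\tilde O(k(\varepsilon+1))$ operations. Moreover $(PG-Q)/(UG-V)=xG^+$ for a series $G^+\in z\mathbb A_{k-1}[[z]]$ of order at most $\delta-\varepsilon$.*

*Proof.* If $\varepsilon=0$, then $(P,Q,U,V)=(1,0,0,-1)$. Otherwise $Q$ and $V$ are the polynomial parts of $PG$ and $UG$, and the conditions on $P$ and $U$ are linear systems with matrix $(S_{i+j})_{0\le i,j<\varepsilon}$. This matrix is invertible modulo $x$, since $G\bmod x$ has order exactly $\varepsilon$. It is therefore invertible over $\mathbb A_k$.

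For $k=1$ such a system is solved in $\tilde O(\varepsilon)$ operations [BGY80]. For $k>1$ we solve it at precision $\lfloor k/2\rfloor$, compute the residual by one polynomial product, and solve again at precision $\lceil k/2\rceil$. The total is $\tilde O(k\varepsilon)$.

By uniqueness, $P\bmod x$ is the generating polynomial of $G\bmod x$. So $x$ divides $PG-Q$, and $G^+$ exists. Let $a$ be a generating polynomial of $G$. Then $a(UG-V)$ is a monic polynomial of degree $\delta-\varepsilon$, and its product with $xG^+$ is the polynomial $a(PG-Q)$. ∎

Set $G_0=G$ and $G_{j+1}=G_j^+$ for $j<k$. Let $\varepsilon_j$ be the order of $G_j\bmod x$, and let $\lambda_\ell=\sum_{j<\ell}\varepsilon_j$. Then $G_\ell$ has order at most $\delta-\lambda_\ell$, and in particular $\lambda_k\le\delta$. We call $(\varepsilon_0,\dots,\varepsilon_{k-1})$ the *profile* of $G$. By uniqueness in Lemma 4.2, the profile of $G\bmod x^\ell$ is $(\varepsilon_0,\dots,\varepsilon_{\ell-1})$.

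An *$\ell$-step matrix* for $G$ is a matrix $N\in\mathbb A_k[y]^{2\times2}$ of degree at most $\lambda_\ell$, with $N_{11}$ monic of degree $\lambda_\ell$ and $\deg N_{21}<\lambda_\ell$, such that
$$N\begin{bmatrix}G\\1\end{bmatrix}=x^\ell u\begin{bmatrix}G_\ell\\1\end{bmatrix}\quad\text{for some }u\in z^{\lambda_\ell}(1+z\mathbb A_{k-\ell}[[z]]).\tag{1}$$
These matrices have three properties.

(a) By Lemma 4.2, $\begin{bmatrix}P&-Q\\xU&-xV\end{bmatrix}$ is a $1$-step matrix.

(b) If $N'$ is an $\ell'$-step matrix for $G_\ell$, lifted coefficientwise to $\mathbb A_k[y]$, then $N'N$ is an $(\ell+\ell')$-step matrix for $G$. Indeed, the degree conditions are preserved by the product, and the factor $x^\ell$ in (1) cancels the error due to lifting.

(c) From $N$ and $2e$ terms of $G$, with $e\ge\lambda_\ell$, we obtain $2(e-\lambda_\ell)$ terms of $G_\ell$ in $\tilde O(k(e+1))$ operations. Indeed, (1) gives $z^{-\lambda_\ell}uG_\ell$ and the unit $z^{-\lambda_\ell}u$ modulo $z^{2(e-\lambda_\ell)+1}$.

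*Proof of Proposition 4.1.* Suppose first that $\varepsilon_0,\dots,\varepsilon_{\ell-1}$ are known. We compute an $\ell$-step matrix from $2\lambda_\ell$ terms as follows. If $\lambda_\ell=0$, return $\operatorname{diag}(1,x^\ell)$. Otherwise, if $\ell=1$, use (a). In the remaining case, treat the first $\lfloor\ell/2\rfloor$ steps recursively, apply (c), treat the other steps recursively, and multiply using (b). At each depth of the recursion the degrees sum to at most $\lambda_\ell$, so the cost is $\tilde O(k(\lambda_\ell+1))$.

Next we compute the profile from $2e$ terms, when the order is at most $e$. For $k=1$ this is the classical problem over $\mathbb K$ [BGY80]. For $k>1$, let $\ell=\lfloor k/2\rfloor$ and compute the profile of $G\bmod x^\ell$ recursively. The previous paragraph then gives an $\ell$-step matrix at the full precision $k$, and (c) gives $2(e-\lambda_\ell)$ terms of $G_\ell$. This series has order at most $e-\lambda_\ell$, so a recursive call at precision $k-\ell$ returns the rest of the profile. The total cost is $\tilde O(k(e+1))$.

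Finally, take $k=d$, and compute the profile and a $d$-step matrix. By (1), $N_{11}G+N_{12}=0$. So the monic polynomial $N_{11}$ cancels the sequence, and its degree is $\lambda_d\le\delta$. ∎

### 4.2 Vector sequences

**Proposition 4.3.** *Given $2e$ terms of a sequence $\boldsymbol s\ne0$ over $\mathbb A_d^n$ of order $\delta\le e$, a Las Vegas algorithm* Box *finds a box $\langle x^{d'},h\rangle\subseteq\operatorname{Ann}(\boldsymbol s)$, and represents $\boldsymbol s$ in it, in $\tilde O(nde)$ expected operations. Here $d'$ is the least integer with $x^{d'}\boldsymbol s=0$, and $\deg h\le2\delta$.*

*Proof.* The first $e$ terms determine $d'$. Use Proposition 4.1 to extend each component to $3e$ terms. Choose a random $C\in\mathbb K^{n\times1}$, compute a generating polynomial $P$ of $\boldsymbol sC$, and put $h=P^2$. Then $\deg h\le2\delta$.

By Theorem 3.1(1), $h$ cancels $\boldsymbol s$ with probability at least $1-d\delta/\kappa$. As $h\boldsymbol s$ has order at most $e$, it is zero exactly when its first $e$ terms are. We test this from the $3e$ known terms, and choose another $C$ in case of failure. ∎

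## 5 Linear algebra modulo a box

Let $\mathbb B=R/\langle x^d,h\rangle$ with $\deg h=e$. For $F\in\mathbb B^{r\times m}$, write $\rho(F)=\dim\mathbb B^rF$. A *solver* for $F$ is a deterministic procedure which, given $b\in\mathbb B^rF$, finds $v$ with $vF=b$ in $\tilde O((r+m)^2de)$ operations.

**Proposition 5.1.** *Given $F\in\mathbb B^{r\times m}$, a Las Vegas algorithm* Kernel *computes $\rho(F)$, a matrix $T\in\mathbb B^{(r+m)\times r}$ whose rows generate $\ker F$, and solvers for $F$ and $T$. It uses $\tilde O((r+m)^3de)$ expected operations.*

*Proof.* We first give a Monte Carlo procedure for $\rho(F)$, $T$ and a solver for $F$. It follows the divide and conquer scheme for approximant bases [BL94, GJV03], with Howell's elimination [How86] as base case.

*Case $d=1$.* Start from $W=I_r$. Before step $j$, the rows of $W$ generate the kernel of the first $j-1$ columns of $F$. Apply $r-1$ extended gcd transformations to pairs of rows of $[W\;\;WF]$, so that column $j$ of $WF$ becomes $(g_j,0,\dots,0)^{\mathsf T}$. Store the first row $[w_j\;\;w_jF]$, then multiply it by $h/\gcd(g_j,h)$. This restores the invariant. After step $m$, pad $W$ with zero rows to get $T$.

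Among the elements of $\mathbb B^rF$ whose first $j-1$ entries vanish, the $j$-th entries form the ideal $g_j\mathbb B$. Hence $\rho(F)=\sum_j(e-\deg\gcd(g_j,h))$. To solve $vF=b$, clear the entries of $b$ in turn with multiples of the $w_jF$. The costs are as claimed.

*Case $d>1$.* Put $k=\lfloor d/2\rfloor$, and lift the outputs of recursive calls to $\mathbb B$.

1. Treat $F_1=F\bmod x^k$ recursively, obtaining $\rho_1$ and $T_1$.
2. Let $W$ consist of $r+m$ random combinations of the rows of $T_1$ and $x^kI_r$.
3. Write $WF=x^kF_2$. Treat $F_2$ modulo $x^{d-k}$ recursively, obtaining $\rho_2$ and $T_2$.
4. Let $T$ consist of $r+m$ random combinations of the rows of $T_2W$ and $x^{d-k}W$. Return $\rho_1+\rho_2$ and $T$.

To solve $vF=b$, solve $v_1F_1=b\bmod x^k$, write $b-v_1F=x^kb_2$, solve $v_2F_2=b_2$, and return $v_1+v_2W$.

Suppose the recursive calls are correct. The rows combined in Step 2 generate $\ker(x^{d-k}F)$. If the rows of $W$ do too, then the row module of $x^kF_2$ is $\mathbb B^rF\cap x^k\mathbb B^m$. In that case the dimension and the solver are correct, and the rows combined in Step 4 generate $\ker F$. Thus Lemma 2.3 bounds the failure probability of each of the $O(d)$ random steps.

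At depth $j\le\lceil\log_2d\rceil$ the input matrices have at most $r+jm$ rows, and their precisions sum to at most $d$. This gives both cost bounds.

*Certification.* Whatever the random choices, $TF=0$, and the row module of $x^kF_2$ is contained in $\mathbb B^rF\cap x^k\mathbb B^m$. The latter has dimension $\rho(F)-\rho(F_1)$. By induction, the returned number is at most $\rho(F)$. If it equals $\rho(F)$, then this inclusion is an equality and both recursive calls returned exact dimensions. By induction again, the solver is then correct.

Run the procedure on $F$ and then on $T$, obtaining numbers $\rho$ and $\rho'$. We have
$$\rho+\rho'\le\rho(F)+\rho(T)\le\rho(F)+\dim\ker F=rde.$$
Equality holds if all random steps succeed. Conversely, equality certifies $\rho$, $T$ and both solvers. We repeat until it holds. ∎

## 6 Speed-up by doubling the number of projections

Applied directly to $\boldsymbol s\in\mathbb B^{1\times n}$, Proposition 5.1 has a cost bound cubic in $n$. Theorem 3.1 lets us make it linear, and obtain a division procedure whose cost has no factor $n$.

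**Theorem 6.1.** *Let $\mathfrak b$ be a box of size $(d,e)$, let $\boldsymbol s\in\mathbb B^n$ and $p\in\mathbb B$, and put $I=\operatorname{Ann}(\boldsymbol s)$. A Las Vegas algorithm computes the following in $\tilde O(nde)$ expected operations:*

1. *the dimension of $R/I$;*
2. *$n+1$ generators of the ideal $I/\mathfrak b$ of $\mathbb B$;*
3. *a deterministic procedure which, given $g\in I+\langle p\rangle$ reduced modulo $\mathfrak b$, finds $q$ with $g-pq\in I$ in $\tilde O(de)$ operations.*

All three are derived from Algorithm 1. There, $X_i$ and $Y_i$ are matrices of scalar sequences with $n$ columns, and matrices over $R/\mathfrak b_i$ act on them through their reduced lifts to $R$. The rows $Y_i$ are needed only for (3).

> **Algorithm 1** Doubling$(\mathfrak b,\boldsymbol s,p)$
>
> **Input:** a box $\mathfrak b$ of size $(d,e)$, $\boldsymbol s\in\mathbb B^n$, $p\in\mathbb B$
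>
> **Output:** an integer $\ell$, and the boxes, matrices and solvers of rounds $0,\dots,\ell-1$
>
> 1. $X_0\gets\boldsymbol s$; $Y_0\gets p\boldsymbol s$; $\mathfrak b_0\gets\mathfrak b$; $i\gets0$
> 2. $Z_i\gets\begin{bmatrix}X_i\\Y_i\end{bmatrix}$; **if** $Z_i=0$ **then return** $\ell=i$ and the stored data
> 3. **if** $i>0$ **then** $\mathfrak b_i\gets$ Box(entries of $Z_i$)
> 4. write $\mathfrak b_i=\langle x^{d_i},h_i\rangle$ and $e_i=\deg h_i$
> 5. **if** $2^i>n$ or $d_i>8d/2^i$ or $e_i>4e/2^i$ **then** restart from Step 1
> 6. choose a random $C_i\in\mathbb K^{n\times2^i}$
> 7. $T_i\gets$ Kernel$(Z_iC_i)$ and $V_i\gets$ Kernel$(Y_iC_i)$, over $R/\mathfrak b_i$
> 8. $X_{i+1}\gets T_iZ_i$; $Y_{i+1}\gets V_iY_i$; $i\gets i+1$; **go to** Step 2

By induction, $Y_i$ has $2^i$ rows and $X_i$ has $2^{i+1}-1$ rows. So $Z_i$ has $r_i<3\cdot2^i$ rows.

**Lemma 6.2.** *Algorithm 1 uses $\tilde O(nde)$ expected operations.*

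*Proof.* A round which passes Step 5 has $2^i\le n$ and $4^id_ie_i\le32de$. Forming $Z_iC_i$ and performing Step 8 by naive matrix multiplication costs $\tilde O(4^ind_ie_i)$. The calls to Kernel cost $\tilde O(8^id_ie_i)$. The next call to Box concerns $O(2^in)$ sequences canceled by $\mathfrak b_i$, and costs $\tilde O(2^ind_ie_i)$. All these bounds are in $\tilde O(nde)$, and an attempt has $O(\log(2n))$ rounds.

It remains to bound the probability of a restart. For $i\ge1$, the matrix $C^{(i)}=[C_0\;\cdots\;C_{i-1}]$ is random, with $m=2^i-1\ge2^{i-1}$ columns. With probability at least $1-(1+\log_2n)de/\kappa$, the conclusion of Theorem 3.1 holds for all $C^{(i)}$ with $2^{i-1}\le n$. Assume so.

By induction, each row of $Z_i$ has the form $f\boldsymbol s$ with $f\in\operatorname{Ann}(\boldsymbol sC^{(i)})$. The ideal $\mathfrak a$ of Theorem 3.1 therefore cancels $Z_i$. If $Z_i\ne0$, then $m<n$ and $m\le d$. Hence $2^i\le n$, and Proposition 4.3 gives
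$$d_i\le2\lceil d/m\rceil\le4d/m\le8d/2^i,\qquad e_i\le2e/m\le4e/2^i.$$
So there is no restart. ∎

*Proof of Theorem 6.1.* (1) Let $\mathcal N_i$ be the row module of $Z_i$. Then $\mathcal N_0=R\boldsymbol s\simeq R/I$ and $\mathcal N_\ell=0$. The rows of $X_{i+1}$ generate $\{\boldsymbol u\in\mathcal N_i\mid\boldsymbol uC_i=0\}$, and those of $Y_{i+1}$ lie in this module. So this module is $\mathcal N_{i+1}$, and
$$\dim R/I=\sum_{i<\ell}\rho(Z_iC_i).$$
These numbers were computed in Step 7.

(2) Let $\Theta_i$ be $T_i$ stacked over $[0\;\;V_i]$, so that $Z_{i+1}=\Theta_iZ_i$. Put $\mathcal K_i=\{v\in R^{r_i}\mid vZ_i=0\}$. Then $\mathcal K_\ell=R^{r_\ell}$, and
$$\mathcal K_i=\mathcal K_{i+1}\Theta_i+\mathfrak b_iR^{r_i}\qquad(i<\ell).\tag{2}$$
The inclusion $\supseteq$ is clear. Conversely, if $vZ_i=0$ then $vZ_iC_i=0$. So $v\equiv v'\Theta_i\bmod\mathfrak b_i$ for some $v'$, and $v'Z_{i+1}=vZ_i=0$.

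Unrolling (2) gives a finite generating set of $\mathcal K_0$. The map $(a,b)\mapsto a+pb$ sends it to a generating set of $I$. A random combination $v_0$ of the generators of $\mathcal K_0$ is obtained by choosing random constant vectors $v_\ell,\alpha_i,\beta_i$ and computing, over $R$,
$$v_i=v_{i+1}\Theta_i+x^{d_i}\alpha_i+h_i\beta_i\qquad(i=\ell-1,\dots,0).$$
The degrees of $v_i$ in $x$ and $y$ are at most $\sum_{j\ge i}d_j\le16d/2^i$ and $\sum_{j\ge i}e_j\le8e/2^i$. As $\Theta_i$ has $O(4^i)$ entries, each step costs $\tilde O(de)$.

We thus get $n+1$ random combinations $\boldsymbol f\in\mathbb B^{n+1}$ of generators of $I/\mathfrak b$ in $\tilde O(nde)$ operations. By Lemma 2.3 for the $1\times n$ matrix $\boldsymbol s$, the ideal $J$ they generate equals $I/\mathfrak b$ with probability at least $1-(n+1)e/\kappa$. By Lemma 2.1, $\dim J=\dim R/\operatorname{Ann}(\boldsymbol f)$, which we compute by applying (1) to $\boldsymbol f$. We accept if this equals $de-\dim R/I$, and draw $\boldsymbol f$ again otherwise.

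(3) We solve the following problem recursively: given $v$ such that $vX_i$ lies in the row module of $Y_i$, find $w$ with $wY_i=vX_i$. For $i=0$ and $v=g$, the answer is the required $q$. For $i=\ell$ we return $0$. For $i<\ell$, working modulo $\mathfrak b_i$, we use the stored solvers to find $w_0$ and then $v'$ such that
$$w_0\,(Y_iC_i)=v\,(X_iC_i),\qquad v'T_i=(v,-w_0).$$
The first system is solvable by assumption. The second is solvable because $(v,-w_0)\in\ker(Z_iC_i)$.

Write $vX_i=w^*Y_i$. Then
$$v'X_{i+1}=vX_i-w_0Y_i=(w^*-w_0)Y_i,$$
and $w^*-w_0\in\ker(Y_iC_i)$. So $v'X_{i+1}$ lies in the row module of $V_iY_i=Y_{i+1}$. The recursive call gives $w'$ with $w'Y_{i+1}=v'X_{i+1}$, and we return $w=w_0+w'V_i$.

The matrix $X_iC_i$ was stored, so this round only uses matrices with $O(2^i)$ rows and columns. Including the reductions of $v$ and $w$ modulo $\mathfrak b_i$, it costs $\tilde O(de)$ by the bounds of Step 5. ∎

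## 7 Normal forms and the Gröbner basis

**Theorem 7.1.** *Let $\mathbb K$ be a field and let $\boldsymbol s\neq0$ be a linearly recurrent sequence of order $\delta$ over $\mathbb A_d^n$. Suppose its first $2e$ terms are given, with $e\ge\delta$. Let $g_0,\dots,g_t$ be the reduced lexicographic Gröbner basis of $I=\operatorname{Ann}(\boldsymbol s)$, and let $\sigma=d\sum_i(1+\deg g_i)$. Las Vegas algorithms compute:*

1. *in $\tilde O(nde)$ expected operations, the leading monomials of the $g_i$, a generating polynomial of $\boldsymbol s$, and a deterministic procedure which evaluates $\operatorname{NF}_I$ on any polynomial of $\mathbb A_d[y]$ of degree $O(\delta)$ in $\tilde O(d\delta)$ operations;*
2. *in $\tilde O(nde+\sigma)$ expected operations, the basis $g_0,\dots,g_t$.*

The zero sequence is recognized from its first $e$ terms, and has annihilator $R$. The proof of the theorem splits $I$ along a power of $x$.

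**Lemma 7.2.** *Let $I$ contain a box of size $(d,e)$, let $0<k<d$, and put $I'=I+\langle x^k\rangle$ and $I''=I:x^k$. The standard monomials of $I$ are those of $I'$ together with $x^k$ times those of $I''$. Consequently, if $r=\operatorname{NF}_{I'}(g)$ and $g-r-x^kq\in I$, then*
$$\operatorname{NF}_I(g)=r+x^k\operatorname{NF}_{I''}(q).$$

*Proof.* For $j<k$ we have $I':x^j=(I:x^j)+\langle x^{k-j}\rangle$, so $\eta(I':x^j)=\eta(I:x^j)$. Also $I'':x^j=I:x^{k+j}$. The first claim follows from Lemma 2.2. The displayed right-hand side is then supported on standard monomials of $I$, and it is congruent to $g$ modulo $I$. ∎

Both halves are again annihilators. For $I'$ we take an annihilator twice, as in the theory of linkage [PS74].

**Lemma 7.3.** *Let $\mathbb B=R/\langle x^d,h\rangle$ with $h$ monic of degree $e$, let $\boldsymbol s\in\mathbb B^n$ and $I=\operatorname{Ann}(\boldsymbol s)$, and define $I',I''$ as above. In $\tilde O(nde)$ expected operations one can compute $\boldsymbol s'\in(\mathbb B/\langle x^k\rangle)^{n+2}$ and $\boldsymbol s''\in(\mathbb B/\langle x^{d-k}\rangle)^n$ with annihilators $I'$ and $I''$.*

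*Proof.* Take $\boldsymbol s''=\boldsymbol s\bmod x^{d-k}$. By Theorem 6.1(2), compute $n+1$ generators of the image of $I$ in $\mathbb B$. Their reductions generate the image $J$ of $I'$ in $\mathbb B/\langle x^k\rangle$. Applying Theorem 6.1(2) to these reductions gives $n+2$ generators $\boldsymbol s'$ of $0:J$. By Lemma 2.1, $0:(0:J)=J$, so $\operatorname{Ann}(\boldsymbol s')=I'$. ∎

*Proof of Theorem 7.1.* (1) By Proposition 4.3, find a monic $h\in I$ of degree at most $2\delta$, and represent $\boldsymbol s$ in the box $\langle x^d,h\rangle$. Build a binary tree by applying Lemma 7.3 recursively, with $k$ equal to half the current precision rounded down, until the precision is $1$. At each inner node, also compute the procedure of Theorem 6.1(3) for $p=x^k$.

All nodes use the same $h$. At depth $j\le\lceil\log_2d\rceil$, the vectors have at most $n+2j$ components and the precisions sum to at most $d$. So the tree is built in $\tilde O(nd\delta)$ expected operations.

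A leaf with vector $(u_1,u_2,\dots)$ has ideal $\langle x,b\rangle$, where $b=h/\gcd(h,u_1,u_2,\dots)$ is computed modulo $x$. There, normal forms are remainders modulo $b$. By Lemma 7.2, the degrees of the leaf polynomials give the standard monomials of $I$, hence the leading monomials of the $g_i$ and the order $\delta$.

At an inner node, Lemma 7.2 computes a normal form by one call to each child and one call to the stored procedure, which supplies $q$. Each depth costs $\tilde O(d\delta)$, and so does the initial reduction modulo $h$. Finally, $y^\delta-\operatorname{NF}_I(y^\delta)$ is a generating polynomial.

(2) Let $x^{a_i}y^{b_i}$ be the leading monomial of $g_i$, so that $g_i=x^{a_i}y^{b_i}-\operatorname{NF}_I(x^{a_i}y^{b_i})$. If $b_i=0$, then $g_i$ divides $x^d$ and equals $x^{a_i}$. Group the other indices according to the integer $j$ such that $2^j\le b_i<2^{j+1}$.

Let $k$ be the least $a_i$ in a group. The sequence $\boldsymbol s\bmod x^{d-k}$ has annihilator $I:x^k$. By Lemma 2.2, its order is the largest $b_i$ in the group. Apply (1) to this sequence. Lemma 7.2 gives $\operatorname{NF}_I(x^kg)=x^k\operatorname{NF}_{I:x^k}(g)$, so each $g_i$ in the group then costs $\tilde O(d2^j)\subseteq\tilde O(db_i)$. There are at most $1+\log_2\delta$ groups, and the total is $\tilde O(nde+\sigma)$. ∎

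## 8 Approximants of arbitrary block-Hankel matrices

We now drop the recurrence assumption and return to the setting of [HNS21, Thm. 5.2]. Degrees are in $x$. For $F\in\mathbb K[x]^{\mu\times\nu}$, let $\mathcal A_d(F)=\{p\in\mathbb K[x]^{1\times\mu}\mid pF=0\bmod x^d\}$. When $\nu\le\mu$, the $w$-Popov basis of this module, for any shift $w$, is computed deterministically in $\tilde O(\mu^\omega d)$ operations [GJV03, JNV20].

**Theorem 8.1.** *Let $F_0,\dots,F_{\mu+e-2}\in\mathbb K[x]^{1\times n}$ have degree less than $d$, let $F=(F_{i+j})_{0\le i<\mu,\,0\le j<e}$, and let $w\in\mathbb Z^\mu$. Using at most $en$ random elements and $\tilde O((\mu+e)nd+\mu^\omega d)$ operations, one can compute a matrix which is the $w$-Popov basis of $\mathcal A_d(F)$ with probability at least $1-\mu/\kappa$.*

We follow the compression of [HNS21], replacing its dense multiplier by a banded Toeplitz one, in the spirit of [KS91].

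*Proof.* We may assume $\nu=en>\mu$. Choose random $\gamma_0,\dots,\gamma_{\nu-\mu}$, set $\gamma_j=0$ for other $j$, and let $C=(\gamma_{a-c})_{0\le a<\nu,\,0\le c<\mu}$. Concatenate the $F_i$ into one list $f_0,f_1,\dots$ of polynomials. Then
$$(FC)_{i,c}=\sum_{j=0}^{\nu-\mu}\gamma_jf_{in+c+j}.$$
All these sums are read off one convolution, which costs $\tilde O((\mu+e)nd)$. We return the $w$-Popov basis of $\mathcal A_d(FC)$.

The right kernel of $F$ is a direct summand of $\mathbb K[x]^\nu$ of rank at least $\nu-\mu$. So there is $L\in\mathbb K[x]^{\nu\times(\nu-\mu)}$ with $FL=0$ and $L(0)$ of full rank. If $\Delta=\det[C\;\;L(0)]$ is nonzero, then $[C\;\;L]$ is invertible modulo $x^d$, and $\mathcal A_d(FC)=\mathcal A_d(F)$. As a polynomial in the $\gamma_j$, $\Delta$ has degree at most $\mu$. By the Schwartz–Zippel lemma, it suffices to show that this polynomial is nonzero.

By Laplace expansion, $\Delta$ is a nontrivial linear combination of the maximal minors of $C$. These are linearly independent, by the following classical argument. Give $\gamma_j$ the weight $j^2$. By the rearrangement inequality, the minor on rows $a_0<\dots<a_{\mu-1}$ has a unique term of least weight, namely $\prod_c\gamma_{a_c-c}$. This term determines the rows, since $a_c-c$ is nondecreasing. Among the minors occurring in a combination, choose one whose distinguished term has least weight. That term occurs in none of the others, so it does not cancel. ∎

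## 9 Application to sparse matrices

Let $M\in\mathbb A_d^{\mu\times\mu}$ be such that a product by a vector costs $\tilde O(\mu d)$. In Wiedemann's method [Wie86] one projects the Krylov vectors to scalars, which over $\mathbb A_d$ may enlarge the annihilator. Theorem 7.1 allows us to keep the whole vectors.

**Corollary 9.1.** *For such a matrix $M$ and $v_1,\dots,v_\tau\in\mathbb A_d^{1\times\mu}$, the reduced lexicographic Gröbner basis of $\{p\in R\mid v_jp(M)=0\text{ for all }j\}$ is computed by a Las Vegas algorithm in $\tilde O(\tau\mu^2d)$ expected operations.*

*Proof.* This ideal is the annihilator of $(v_1M^i,\dots,v_\tau M^i)_{i\ge0}$, which has order at most $\mu$ by the Cayley–Hamilton theorem. Its first $2\mu$ terms cost $\tilde O(\tau\mu^2d)$. Apply Theorem 7.1 with $n=\tau\mu$, $e=\mu$ and $\sigma\le d(\mu+1)^2$. ∎

For the same sequence, [HNS21, Thm. 5.2] gives $\tilde O(\tau\mu^3d)$. Up to logarithmic factors, the bound for finding the relations is now the bound for generating the Krylov vectors.
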